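# Saturated Noise and Perfect Filtering of Stable Linear Systems: An Entropy Criterion and the Exact Error Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Kalman filter of a system with an unstable zero keeps a positive error, however accurate the sensors are. We determine when the optimal nonlinear filter escapes this limit. The setting is a stable linear system driven by i.i.d. noise of finite variance, in which every noise direction reaches the output without delay. For every noise law we identify the range of the limiting error covariance. With scalar noise and an unstable zero, the error vanishes with the sensor noise if and only if the process noise has differential entropy $-\infty$. With any number of noise channels, it vanishes if each channel saturates with positive probability. For independent channels obtained by saturating variables with bounded densities and all moments, and Gaussian sensor noise of size $\sigma$, the mean square error is $\sigma^{\min\{2,\kappa\}+o(1)}$ with an explicit $\kappa>0$. A finite-dimensional filter that detects saturations comes arbitrarily close to this exponent, and knowing the saturation times does not improve it.**

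## I. INTRODUCTION

A variable that saturates takes its boundary value with positive probability. The Saturated Particle Filter of Stano, Lendek and Babuška [1] is built on the idea that these events can be detected and used to improve the estimate. The analysis in [1] concerns convergence to the Bayesian posterior in one dimension. It leaves open how much accuracy there is to gain from saturation, and how much is lost because the saturation times are hidden.

We study these questions for accurate sensors, where linear filters face a classical limit. Kwakernaak and Sivan [2] showed that unstable zeros prevent the Kalman error from vanishing with the sensor noise; see [3] for discrete time. Van Handel [4] characterized vanishing error for general ergodic signals in continuous time. His criterion is abstract, and he made it explicit for finite-state and linear Gaussian models.

For non-Gaussian noise, the closest results that we know concern scalar moving averages. Kanter [5] and Shepp, Slepian and Wyner [6] bounded the nonlinear prediction error from below by an entropy, and [6] computes first-order examples. This method says nothing when the entropy is $-\infty$, as it is for saturated noise. For finitely valued scalar noise, causal invertibility follows from a short argument with Shannon entropy, but that argument fails once the noise has a continuous part.

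We prove two results for stable linear systems that satisfy the rank condition (3) below.

1) For an arbitrary i.i.d. noise of finite variance, Theorem 1 identifies the unstable zero dynamics that remain hidden from the optimal filter. They are those that act only through directions in which the noise has finite conditional entropy. Finite entropy is therefore the only obstruction, and saturation of every channel removes it.

2) For independent saturating channels that satisfy Assumption 1, Theorem 2 gives the exact exponent at which the error vanishes. The exponent has a phase transition, and an explicit filter approaches it.

The exponent is related to the critical probability in Kalman filtering with intermittent observations [7], including the eigenvalue cycles of Park and Sahai [8]. A saturation plays the part of a received observation, except that the filter is not told when it arrives.

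Section II contains the model and the tools. Sections III and IV prove the two theorems and discuss their consequences. Section V summarizes the results and their scope.

## II. PRELIMINARIES

### A. Linear systems with saturated noise

*Definition 1 (Model):* We consider the stationary solution of

$$x_k=Ax_{k-1}+Bu_k,\qquad y_k=Hx_k+\sigma v_k,\qquad k\in\mathbb Z. \tag{1}$$

Here $x_k\in\mathbb R^n$, the spectral radius of $A$ is less than one, and $B$ has full column rank $r\ge1$. The $u_k$ are independent copies of a square-integrable vector $u\in\mathbb R^r$. The $v_k$ are independent standard Gaussian vectors, independent of $(u_k)$.

The main example is $u=\min(w,c)$, taken coordinatewise. For $B=I$ it gives $x_k=\min(Ax_{k-1}+w_k,\ Ax_{k-1}+c)$, a stable vector version of the example in [1].

*Definition 2 (Perfect filtering):* Put

$$P_\sigma:=\mathbb E\operatorname{Cov}(x_0\mid y_k,\ k\le0),\qquad \sigma\ge0. \tag{2}$$

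Thus $\operatorname{tr}P_\sigma$ is the least mean square error of a causal estimator. Filtering is *perfect* if $P_\sigma\to0$ as $\sigma\to0$.

### B. Zeros

Unless stated otherwise, we assume

$$\operatorname{rank}HB=r. \tag{3}$$

Corollary 2 shows that (3) is necessary for perfect filtering whenever the noise has an absolutely continuous part.

Let $K$ be a left inverse of $HB$. Put $G:=-KHA$ and $Z:=A+BG$. Then

$$u_k=Gx_{k-1}+KHx_k,\qquad x_k=Zx_{k-1}+BKHx_k. \tag{4}$$

*Definition 3 (Zeros):* Let $\mathcal V:=\bigcap_{j\ge0}\ker HZ^j$. The *zeros* are the eigenvalues of $Z$ on $\mathcal V$. A zero $z$ is *unstable* if $|z|>1$. The spectral subspace of the unstable zeros is denoted by $\mathcal V_+\subset\mathcal V$.

Negative powers of $Z$ always refer to an invariant subspace on which $Z$ is invertible.

### C. Entropy and information

We write $h$ for differential entropy and $I$ for mutual information. We use the chain rule, the data processing inequality, and the continuity of $I$ along increasing $\sigma$-fields [9].

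We also use a consequence of de Bruijn's identity [10]. Let $X$ be a square-integrable vector plus an independent nondegenerate Gaussian vector. Let $\rho$ be its score, that is, the gradient of its log-density evaluated at $X$. For an independent centered Gaussian vector $\zeta$,

$$I(\zeta;X+\zeta)\le\tfrac12\,\mathbb E\langle\rho,\zeta\rangle^2. \tag{5}$$

Indeed, the right side is the derivative of $h(X+\sqrt t\,\zeta)$ at $t=0$. The derivative at later times is no larger, because later scores are conditional expectations of $\rho$.

*Definition 4 (Diffuse subspace):* Let $X$ be square-integrable and let $F$ be a subspace. Write $h_F(X)$ for the conditional differential entropy of the $F$-component of $X$ given the orthogonal component. Its value is $-\infty$ if the conditional laws are not almost surely absolutely continuous. We call $F$ *diffuse* for $X$ if $h_F(X)>-\infty$. The zero subspace is diffuse.

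*Lemma 1:* Let $X$ be square-integrable.

1) Let $\gamma$ be an independent Gaussian vector with support $F$. Then $F$ is diffuse if and only if $I(\gamma;X+\gamma)<\infty$. In that case $I(\xi;X+\xi)<\infty$ for every independent square-integrable $\xi\in F$.
2) There is a subspace $\mathcal D(X)$ whose subspaces are exactly the diffuse ones.
3) $M\mathcal D(X)\subset\mathcal D(MX+X')$ for every matrix $M$ and every independent square-integrable $X'$.

*Proof:* Finite variance bounds all the entropies from above. We have $I(\xi;X+\xi)=h_F(X+\xi)-h_F(X)$ whenever the first term is finite. This is so if $h_F(X)$ is finite or if $\xi=\gamma$, which proves 1).

By 1), subspaces of diffuse subspaces are diffuse. Sums are diffuse as well, by the Kaimanovich–Vershik inequality [11]: for independent $\gamma_1,\gamma_2$, the chain rule and data processing give

$$I(\gamma_1+\gamma_2;X+\gamma_1+\gamma_2)\le I(\gamma_1;X+\gamma_1)+I(\gamma_2;X+\gamma_2).$$

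This proves 2). Statement 3) follows from 1) and data processing. ■

## III. LIMITING ACCURACY UNDER ARBITRARY NOISE

In this section we compare the two subspaces

$$\mathcal R:=\operatorname{range}P_0,\qquad \mathcal W:=\{e\in\mathcal V_+:\ GZ^je\in\mathcal D(u)\text{ for all }j\ge0\}. \tag{6}$$

We first prove that they coincide, and then apply the result to saturated noise. Note that $Z\mathcal W=\mathcal W$.

### A. Theoretical results

Let $\mathcal F_k$ be generated by the noiseless outputs $Hx_j$, $j\le k$, and put $\varepsilon_k:=x_k-\mathbb E[x_k\mid\mathcal F_k]$. Then $\mathcal R$ is the smallest subspace that contains $\varepsilon_k$ almost surely.

*Lemma 2:* We have $P_\sigma\succeq P_0$, $P_\sigma\to P_0$, and $Z\mathcal R=\mathcal R\subset\mathcal V_+$. Moreover, there are two sequences $(U_j)_{j\ge1}$ and $(U'_j)_{j\ge1}$, each i.i.d. with the law of $u$, and a centered vector $\theta$ of covariance $2P_0$, such that

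$$U_j-U'_j=GZ^{-j}\theta,\qquad j\ge1. \tag{7}$$

*Proof:* The inequality holds because the sensor noise is independent of the signal. For the convergence, approximate $\mathbb E[x_0\mid\mathcal F_0]$ in $L^2$ by a bounded Lipschitz function of finitely many noiseless outputs, and apply that function to the noisy outputs. This gives $\limsup\operatorname{tr}P_\sigma\le\operatorname{tr}P_0$.

By (4), $\varepsilon_1=Z(\varepsilon_0-\mathbb E[\varepsilon_0\mid\mathcal F_1])\in Z\mathcal R$. Hence $\mathcal R\subset Z\mathcal R$, and equality follows by dimension. Since $H\varepsilon_0=0$, we obtain $\mathcal R\subset\mathcal V$.

Let $(x'_k,u'_k)_{k\le0}$ be a conditionally independent copy of $(x_k,u_k)_{k\le0}$ given $\mathcal F_0$. Put $e_k:=x_k-x'_k$ and $\theta:=e_0$. The class of $x_k$ modulo $\mathcal R$ is $\mathcal F_0$-measurable, so $e_k\in\mathcal R$. By (4), $e_{-j}=Z^{-j}\theta$, and (7) holds with $U_j=u_{1-j}$ and $U'_j=u'_{1-j}$.

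Finally, suppose that $\ell Z=z\ell$ on $\mathcal R$, for a complex linear functional $\ell$ and some $|z|\le1$. Then

$$\ell(\theta)=\frac1N\sum_{j<N}z^j\ell(x_{-j}-x'_{-j}).$$

The two processes have the same mean, and each has summable covariances, so the right side tends to zero in $L^2$. Thus $\ell$ vanishes on $\mathcal R$. This proves $\mathcal R\subset\mathcal V_+$. ■

The next lemma is the main step. For a deterministic $\theta$, relation (7) would fall under the theory of translates of product measures [12], [13]. Here $\theta$ may depend on both sequences in any way.

*Lemma 3:* We have $G\mathcal R\subset\mathcal D(u)$, and hence $\mathcal R\subset\mathcal W$. Moreover, some Gaussian vector $\tilde\gamma$ with support $\mathcal R$, independent of $u$, satisfies

$$I(\tilde\gamma;\,u+GZ^{-j}\tilde\gamma)\to0\quad\text{as }j\to\infty. \tag{8}$$

*Proof:* We may assume $\mathcal R\ne\{0\}$. Choose an inner product on $\mathcal R$ for which $\|Z^{-1}\|<1$. Put $\phi:=\theta\mathbf 1_{\{|\theta|\le R\}}$, with $R$ so large that $M:=\mathbb E[\phi\phi^{T}]$ is invertible on $\mathcal R$. Let $\tau\in(0,1/R]$, to be chosen later, and let $\gamma$ be a standard Gaussian vector on $\mathcal R$, independent of everything else. Define

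$$T_j:=\tau^{-1}GZ^{-j},\qquad Y_j:=u+T_j\gamma,\qquad a_j:=\sup_{|b|\le1}\big\|\mathbb E[\langle b,\gamma\rangle\mid Y_j]\big\|_2\le1.$$

We show that $\sum a_j^2<\infty$, and then bound the information by this sum.

*Step 1: a Taylor estimate.* Write $\gamma=Z^{-1}\gamma'+\zeta$ with independent Gaussian terms. Here $\gamma'$ is standard and $\zeta$ has covariance $\Sigma=I-Z^{-1}Z^{-T}\succ0$. If we realize $Y_{j+1}$ as $u+T_{j+1}\gamma'$, then

$$Y_j=Y_{j+1}+T_j\zeta. \tag{9}$$

Let $L_b(\gamma):=\exp(\langle b,\gamma\rangle-|b|^2/2)$ be the likelihood ratio of a shift of $\gamma$ by $b$. Let $L^\Sigma_b(\zeta)$ be the corresponding ratio for $\zeta$. For a bounded measurable $\psi$ with $\mathbb E\psi(Y_j)^2\le1$, put

$$\Lambda(b):=\mathbb E\psi(Y_j+T_jb)=\mathbb E[\psi(Y_j)L_b(\gamma)].$$

Then $\nabla\Lambda(0)=\mathbb E[\psi(Y_j)\gamma]$, so $a_j=\sup_\psi|\nabla\Lambda(0)|$.

Shifting $\gamma'$ by $Zb'$ and $\zeta$ by $b$ gives

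$$\Lambda(b+b')=\mathbb E[\psi(Y_j)L_{Zb'}(\gamma')L_b^\Sigma(\zeta)].$$

We differentiate in $b'$ at zero and use (9):

$$\langle\nabla\Lambda(b)-\nabla\Lambda(0),b'\rangle=\mathbb E\Big[\psi(Y_j)\,\mathbb E[\langle Zb',\gamma'\rangle\mid Y_{j+1}]\,\big(L_b^\Sigma(\zeta)-1\big)\Big].$$

The last two factors are independent. Their $L^2$ norms are at most $|Zb'|a_{j+1}$ and $(\exp\langle b,\Sigma^{-1}b\rangle-1)^{1/2}$. The Cauchy–Schwarz inequality therefore gives

$$|\Lambda(b)-\Lambda(0)-\langle\nabla\Lambda(0),b\rangle|\le C_1|b|^2a_{j+1},\qquad |b|\le1, \tag{10}$$

where $C_1$ does not depend on $j$, $\tau$ or $\psi$.

*Step 2: decoupling $\theta$ from one coordinate.* Put $\Phi:=\phi L_{\tau\theta}(\gamma)$, which is square-integrable. By (7), $U_j+T_j\gamma=U'_j+T_j(\gamma+\tau\theta)$. Hence

$$\mathbb E[\phi\,\psi(U_j+T_j\gamma)]=\mathbb E[\Phi\,\psi(U'_j+T_j\gamma)]. \tag{11}$$

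Define

$$\eta_j:=\|\mathbb E[\phi\mid U_j]-\mathbb E\phi\|_2,\qquad \eta'_j:=\|\mathbb E[\Phi\mid U'_j,\gamma]-\mathbb E[\Phi\mid\gamma]\|_2.$$

Each of the two sequences in (7) has independent terms. Thus the $\eta_j$ are norms of projections of $\phi$ on mutually orthogonal subspaces, and likewise for the $\eta'_j$ and $\Phi$. By Bessel's inequality, both sequences are square-summable.

Replace $\phi$ by $\mathbb E\phi$ on the left of (11). The result is $\mathbb E[\phi]\Lambda(0)$, with an error of at most $\eta_j$. Replace $\Phi$ by $\mathbb E[\Phi\mid\gamma]$ on the right. By Fubini's theorem the result is $\mathbb E[\phi\Lambda(\tau\theta)]$, with an error of at most $\eta'_j$. Together with (10), this gives

$$\tau|M\nabla\Lambda(0)|\le\eta_j+\eta'_j+C_1R^3\tau^2a_{j+1}.$$

Fix $\tau$ so that $C_1R^3\|M^{-1}\|\tau\le\frac12$, and take the supremum over $\psi$. We obtain

$$a_j\le\tfrac12a_{j+1}+C(\eta_j+\eta'_j).$$

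Since the $a_j$ are bounded, iteration gives $a_j\le C\sum_{i\ge0}2^{-i}(\eta_{j+i}+\eta'_{j+i})$. Therefore $\sum_ja_j^2<\infty$.

*Step 3: summing over scales.* Represent $T_j\gamma$ as $\sum_{i\ge j}T_i\zeta_i$, with independent copies $\zeta_i$ of $\zeta$. The chain rule and the continuity of information give

$$I(\gamma;Y_j)=\sum_{i\ge j}I(\zeta;\,Y_{i+1}+T_i\zeta).$$

Every $T_i$ maps $\mathcal R$ onto $F:=G\mathcal R$. Given its component orthogonal to $F$, the vector $Y_{i+1}$ has a smooth density on a translate of $F$. By Gaussian integration by parts, its score satisfies

$$\langle\rho,T_{i+1}b\rangle=-\mathbb E[\langle b,\gamma'\rangle\mid Y_{i+1}].$$

We apply (5) conditionally and use $T_i=T_{i+1}Z$. This yields

$$I(\gamma;Y_j)\le\tfrac12\,\mathbb E|Z\zeta|^2\sum_{i>j}a_i^2.$$

The right side is finite, so $F$ is diffuse by Lemma 1. It also tends to zero, which gives (8) with $\tilde\gamma=\gamma/\tau$. ■

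For the reverse inclusion we measure the information carried by one new output. The lower bound below is a conditional form of the entropy argument in [5], [6]. A determinant on the zero subspace is taken to be one.

*Lemma 4:* The quantity $I_\infty:=I(x_0;Hx_1\mid\mathcal F_0)$ satisfies

$$\log|\det(Z|_{\mathcal W})|\le I_\infty\le\log|\det(Z|_{\mathcal R})|. \tag{12}$$

*Proof:* We may assume $\mathcal W\neq\{0\}$. Decompose $x_k=\xi_k+\bar x_k$, with $\xi_k\in\mathcal W$ and $\bar x_k\perp\mathcal W$. Since $\mathcal R\subset\mathcal W\subset\ker H$, the variables $\bar x_j$, $j\le k$, generate $\mathcal F_k$ up to null sets. Put $o_k:=u_k-G\xi_{k-1}$. Then

$$o_k=G\bar x_{k-1}+KH\bar x_k,\qquad x_k=A\bar x_{k-1}+Bo_k+Z\xi_{k-1}. \tag{13}$$

Thus, given $\bar x_{k-1}$, each of $o_k$, $\bar x_k$ and $Hx_k$ determines the other two. Also, $\xi_k-Z\xi_{k-1}$ is a function of $(\bar x_{k-1},\bar x_k)$.

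*Lower bound.* Put

$$h_N:=h(\xi_0\mid\bar x_{-N},\dots,\bar x_0),\qquad I_N:=I(\xi_0;o_1\mid\bar x_{-N},\dots,\bar x_0).$$

Since $G\xi_0\in\mathcal D(u)$, Lemma 1 gives $I(\xi_0;o_1)<\infty$. As $u_1$ is independent of the past,

$$I_N=I(\xi_0;o_1)-I(\bar x_{-N},\dots,\bar x_0;o_1)\ \downarrow\ I_\infty.$$

For $e\in\mathcal W$, iterating $e=AZ^{-1}e+BGZ^{-1}e$ gives $e=\sum_{j\ge0}A^jBGZ^{-j-1}e$. By Lemma 1, every term lies in $\mathcal D(x_0)$. Hence $\mathcal W\subset\mathcal D(x_0)$, and $h_0$ is finite. Stationarity and (13) give

$$h_{N+1}=h(\xi_1\mid\bar x_{-N},\dots,\bar x_1)=\log|\det(Z|_{\mathcal W})|+h_N-I_N.$$

All the $h_N$ are therefore finite. Since $h_{N+1}\le h_N$, we get $I_N\ge\log|\det(Z|_{\mathcal W})|$, and we let $N\to\infty$.

*Upper bound.* If $\mathcal R=\{0\}$, then $I_\infty=0$. Otherwise, note that $\xi_{k-1}-Z^{k-1}\varepsilon_0$ is $\mathcal F_{k-1}$-measurable for $k\ge1$. Put

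$$O:=(u_k-GZ^{k-1}\varepsilon_0)_{1\le k\le N}.$$

By induction, $\mathcal F_0$ and $O$ generate $\mathcal F_N$. Stationarity and the chain rule then give $NI_\infty=I(\varepsilon_0;O\mid\mathcal F_0)$.

Take $\tilde\gamma$ from Lemma 3, independent of the system, and put $\beta:=\varepsilon_0+Z^{-N}\tilde\gamma$. Then

$$NI_\infty\le I(\varepsilon_0;\beta\mid\mathcal F_0)+I(\varepsilon_0;O\mid\beta,\mathcal F_0).$$

The variance of $\beta$ is bounded in $N$. With entropies taken on $\mathcal R$, the first term is therefore

$$h(\beta\mid\mathcal F_0)-h(Z^{-N}\tilde\gamma)\le C+N\log|\det(Z|_{\mathcal R})|.$$

Given $\beta$, the variable $\varepsilon_0$ is equivalent to $\tilde\gamma$, and $O$ is equivalent to $O':=(u_k+GZ^{k-1-N}\tilde\gamma)_{1\le k\le N}$. These $u_k$ are independent of each other and of $(\tilde\gamma,\beta,\mathcal F_0)$. Hence the second term is at most

$$I(\tilde\gamma;O')\le\sum_{j=1}^NI(\tilde\gamma;u+GZ^{-j}\tilde\gamma).$$

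The summands are finite and tend to zero by Lemma 3. Dividing by $N$ and letting $N\to\infty$ proves the bound. ■

*Theorem 1 (Entropy criterion):* Consider the model of Definition 1, with any square-integrable noise law, and assume (3). Then $P_\sigma\to P_0$ as $\sigma\to0$, and

$$\operatorname{range}P_0=\mathcal W,\qquad I(x_0;Hx_1\mid\mathcal F_0)=\log|\det(Z|_{\mathcal W})|.$$

In particular, filtering is perfect if and only if $\mathcal W=\{0\}$.

*Proof:* Lemma 2 gives the convergence, and Lemma 3 gives $\mathcal R\subset\mathcal W$. All eigenvalues of $Z$ on $\mathcal W/\mathcal R$ have modulus greater than one. By (12) this quotient is trivial, and both inequalities in (12) are equalities. ■

### B. Practical considerations

For nondegenerate Gaussian noise, $\mathcal D(u)=\mathbb R^r$ and $\mathcal W=\mathcal V_+$. This recovers the classical limit. The error of the best linear filter depends only on second moments, so that filter has the same limit for every noise with nonsingular covariance.

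At the other extreme, suppose that $\mathcal D(u)=\{0\}$. Then $Z=A$ on $\mathcal W$, and the stability of $A$ forces $\mathcal W=\{0\}$. For scalar noise these are the only two cases, which gives the following statement.

*Corollary 1 (Scalar noise):* Let $r=1$ and $HB\ne0$, and suppose that there is an unstable zero. Filtering is perfect if and only if $h(u)=-\infty$. Equivalently, the law of $u$ has a nonzero singular part, or has a density $f$ with $\int f\log f=\infty$.

*Corollary 2 (Saturated noise):* Suppose that one of the following holds:

1) every coordinate of $u$ has an atom;
2) $u$ is the Euclidean projection, on a compact convex set, of a random vector $w$ with support $\mathbb R^r$.

Then (3) implies perfect filtering, wherever the zeros lie. Conversely, for any noise law with a nonzero absolutely continuous part, perfect filtering implies (3).

*Proof:* In case 1), apply part 3) of Lemma 1 to each coordinate map. This gives $\mathcal D(u)=\{0\}$.

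In case 2), fix $a\ne0$. With positive probability $\langle w-u,a\rangle>0$, and then $u$ is the last point of the convex set on the line $u+\mathbb Ra$. The conditional laws along $a$ therefore have atoms with positive probability, so $a\notin\mathcal D(u)$.

For the converse, reveal all states before time zero and all the sensor noise. This shows that $P_\sigma\succeq B\,\mathbb E\operatorname{Cov}(u\mid HBu)\,B^T$. If filtering is perfect, $u$ is thus carried by a Borel set on which $HB$ is injective. If (3) fails, such a set is Lebesgue-null by Fubini's theorem. ■

## IV. RATE OF CONVERGENCE UNDER SATURATED NOISE

Corollary 2 holds for every positive saturation probability. In this section we show how that probability determines the rate.

### A. Motivation

Consider

$$y_k=u_k-zu_{k-1}+\sigma v_k,\qquad u_k=\min(w_k,c),\qquad z>1, \tag{14}$$

with state $(u_k,u_{k-1})$ and saturation probability $q>0$. For $\sigma=0$,

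$$u_0=\min_{j\ge0}\Big(z^jc+\sum_{l<j}z^ly_{-l}\Big),$$

with the minimum attained at the saturation times. For $\sigma>0$, a saturation $j$ steps ago determines $u_0$ only up to about $\sigma z^j$. A gap of that length has probability about $(1-q)^j$, which suggests a transition at $(1-q)z^2=1$. A proof must also handle false detections, several channels, and interactions between zeros.

### B. The exponent and a detection filter

*Assumption 1:* Condition (3) holds, and $u^i=\min(w^i,c_i)$ for $i=1,\dots,r$. The $w^i$ are independent and have bounded densities and finite moments of all orders. Each $q_i:=\mathbb P(u^i=c_i)$ lies in $(0,1)$.

Put $\alpha_i:=-\log(1-q_i)$, and let $g_i$ be the $i$-th row of $G$. Fix $m\ge1$ such that $(z/z')^m=1$ whenever a ratio $z/z'$ of nonzero zeros is a root of unity. A *class* is a pair $(i,j)$ with $1\le i\le r$ and $0\le j<m$.

*Definition 5 (Saturation exponent):* For an eigenvector $e$ of $Z^m$ in the complexification of $\mathcal V$, with eigenvalue $\lambda(e)$, let

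$$\operatorname{wt}(e):=\sum_{\text{classes }(i,j)}\alpha_i\,\mathbf 1_{\{g_iZ^je\ne0\}}.$$

The *saturation exponent* is

$$\kappa:=\min_{e:\ |\lambda(e)|>1}\frac{\operatorname{wt}(e)}{\log|\lambda(e)|}, \tag{15}$$

with $\kappa:=\infty$ if there is no unstable zero.

If $\operatorname{wt}(e)=0$, then $Z^me=A^me$. Hence

$$|\lambda(e)|\ge1\quad\Longrightarrow\quad\operatorname{wt}(e)>0. \tag{16}$$

The ratio in (15) takes finitely many values, so $\kappa>0$.

The filter works on windows of $J=mL$ steps, where $L\ge n$. In the window that starts at time $t$, the pair $(i,l)$, $0\le l<J$, refers to the input $u^i_{t+l+1}$ and belongs to the class $(i,\ l\bmod m)$. For a trial state $\xi$, run the inverse system

$$\chi_0=\xi,\qquad\chi_l=Z\chi_{l-1}+BKy_{t+l}.$$

The hypothesis that all pairs in a set $S$ are saturated has the residual

$$Q_S(\xi):=\sum_{l=1}^J|H\chi_l-y_{t+l}|^2+\sum_{(i,l)\in S}\big((G\chi_l+Ky_{t+l+1})_i-c_i\big)^2.$$

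For a set $\mathcal A$ of classes, define the $Z^m$-invariant subspace

$$\mathcal N_{\mathcal A}:=\{e:\ Ze\in\mathcal V,\ \ g_iZ^{j+ml}e=0\text{ for all }(i,j)\in\mathcal A,\ l\ge n\}.$$

Finally, put $n':=n+8$. Let $\operatorname{sz}(L)$ be the largest size of a subset of $\{0,\dots,L-1\}$ with no $n$-term arithmetic progression. Szemerédi's theorem [14] states that $\operatorname{sz}(L)=o(L)$.

---

**Algorithm 1** One window of the detection filter

**Input:** $\hat x_t$, $y_{t+1},\dots,y_{t+J}$, $\sigma$

1. *Detection:* Choose a largest set $\hat S$ with $\min_\xi Q_{\hat S}(\xi)\le\sigma$. If there is none, take $\hat S=\emptyset$.
2. *Fit:* Minimize $Q_{S'}(\xi)$ over $\xi$ and over $S'\subset\hat S$ with $|\hat S\setminus S'|\le n'$. For the chosen $S'$, let $\xi'$ be the minimizer of least norm.
3. *Selection:* Let $\mathcal A$ consist of the classes that contain more than $\operatorname{sz}(L)+n+2n'$ elements of $\hat S$.
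4. *Update:* Project $\hat x_t$ orthogonally on $\xi'+\mathcal N_{\mathcal A}$, and run the inverse system from that point.

**Output:** $\hat x_{t+J}:=\chi_J$

---

The filter starts from $\hat x_0=0$, and ties between sets are broken in a fixed order. The fit is a form of least trimmed squares [15].

### C. The exact error exponent

Assumption 1 is in force throughout this subsection. The first lemma is a standard fact about linear recurrences.

*Lemma 5:* Suppose that $HZ^le=0$ for $1\le l\le n$. Suppose also that, for each $(i,j)\in\mathcal A$, we have $g_iZ^{j+ml}e=0$ for more than $\operatorname{sz}(L)$ values of $l\in[n,L)$. Then $e\in\mathcal N_{\mathcal A}$.

*Proof:* The Cayley–Hamilton theorem gives $Ze\in\mathcal V$. For $l\ge n$ we can therefore write

$$g_iZ^{j+ml}e=\sum_\lambda p_\lambda(l)\lambda^l,$$

where the $p_\lambda$ are polynomials and $\lambda$ runs over the distinct nonzero eigenvalues of $Z^m$ on $\mathcal V$. This sequence vanishes on an $n$-term progression, of difference $b$ say. By the Cayley–Hamilton theorem for $Z^{mb}$, it vanishes on the whole infinite progression. By the choice of $m$, the numbers $\lambda^b$ are distinct. Hence every $p_\lambda$ is zero. ■

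*Lemma 6:* Let $0<s\le2$ and $s<\kappa$. There are $L$ and $C$ such that, for all sufficiently small $\sigma$, Algorithm 1 satisfies

$$\limsup_{t\to\infty,\ t\in J\mathbb N}\mathbb E|\hat x_t-x_t|^s\le C\sigma^s.$$

*Proof:* Constants may depend on $L$, but not on $\sigma\le1$ or $t$. Let $\bar v$ be the largest $|v_k|$ in the window, and let $S$ be the set of pairs that are really saturated. For $e=\xi-x_t$, equation (4) gives

$$\begin{aligned}\chi_l-x_{t+l}&=Z^le+O(\sigma\bar v),\\ H\chi_l-y_{t+l}&=HZ^le+O(\sigma\bar v),\\ (G\chi_l+Ky_{t+l+1})_i-c_i&=u^i_{t+l+1}-c_i+g_iZ^le+O(\sigma\bar v).\end{aligned} \tag{17}$$

The remainders depend only on the sensor noise in the window, and their squares sum to at most $C_0\sigma^2\bar v^2$. Consequently $\hat S$ and $\mathcal A$ are functions of the noises in the window. They are independent of $\hat x_t-x_t$.

Put $\Gamma:=\|Z^J|_{\mathcal N_{\mathcal A}}\|$. The update step and (17) give

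$$|\hat x_{t+J}-x_{t+J}|\le\Gamma|\hat x_t-x_t|+\omega,\qquad \omega:=C\big(\operatorname{dist}(\xi'-x_t,\mathcal N_{\mathcal A})+\sigma\bar v\big). \tag{18}$$

*Step 1: detection.* Call the window *good* if both of the following hold:

1) $C_0\sigma^2\bar v^2\le\sigma$;
2) no vector $e$ satisfies $|u^i_{t+l+1}-c_i+g_iZ^le|\le2\sqrt\sigma$ at $n'$ unsaturated pairs.

Among any $n'$ of the functionals $g_iZ^l$, at least eight are linear combinations of the others. A violation of 2) thus confines eight unsaturated inputs to intervals of length $C\sqrt\sigma$ determined by the other inputs. Independence, the bounded densities and a union bound give probability at most $C\sigma^4$. The Gaussian tail gives the same bound for the failure of 1).

In a good window, $S$ passes the detection test, so $|\hat S|\ge|S|$. By (17) and 2), $|\hat S\setminus S|<n'$. It follows that $|S\setminus\hat S|<n'$ as well.

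*Step 2: the additive term.* In a good window, $\hat S\cap S$ is admissible in the fit, so $Q_{S'}(\xi')\le C_0\sigma^2\bar v^2$. By (17), the functionals

$$HZ^l\quad(1\le l\le J),\qquad g_iZ^l\quad((i,l)\in S'\cap S)$$

are all $O(\sigma\bar v)$ at $\xi'-x_t$. The set $S'\cap S$ omits at most $2n'$ elements of $\hat S$. By the selection rule and Lemma 5, the common kernel of these functionals lies in $\mathcal N_{\mathcal A}$. There are finitely many possible families of functionals, so $\omega\le C\sigma\bar v$.

In every window, $|\xi'|\le C(1+\max_l|y_{t+l}|)$, so $\mathbb E\omega^4\le C$. The Cauchy–Schwarz inequality on the event that the window is not good now gives $\mathbb E\omega^2\le C\sigma^2$.

*Step 3: contraction.* Let $\varrho_{\mathcal A}$ be the spectral radius of $Z^m$ on $\mathcal N_{\mathcal A}$. Let $\alpha(\mathcal A^c)$ be the sum of $\alpha_i$ over the classes $(i,j)\notin\mathcal A$. We claim that

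$$\varrho_{\mathcal A}^{\,s}\exp(-\alpha(\mathcal A^c))<1. \tag{19}$$

This is clear if $\varrho_{\mathcal A}<1$. Otherwise, take an eigenvector $e$ in the complexification of $\mathcal N_{\mathcal A}$ with $|\lambda(e)|=\varrho_{\mathcal A}$. It lies in the complexification of $\mathcal V$, and $g_iZ^je=0$ for $(i,j)\in\mathcal A$. Hence $\operatorname{wt}(e)\le\alpha(\mathcal A^c)$. By (15) and (16), $s\log\varrho_{\mathcal A}<\operatorname{wt}(e)$, which proves (19).

In a good window, an unselected class contains at most $\operatorname{sz}(L)+n+3n'=o(L)$ saturated pairs. For a class $(i,j)$, so few saturations occur with probability at most $\exp(-\alpha_iL+o(L))$, independently for different classes. Therefore

$$\mathbb E\Gamma^s\le\sum_{\mathcal A}\|Z^{mL}|_{\mathcal N_{\mathcal A}}\|^s\exp\big(-\alpha(\mathcal A^c)L+o(L)\big)+C\sigma^4,$$

where the $o(L)$ term does not depend on $\sigma$. By (19) and the spectral radius formula, the sum tends to zero as $L\to\infty$. Fix $L$ so that it is at most $\frac14$. Then $\mathbb E\Gamma^s\le\frac12$ for small $\sigma$.

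We finish by iterating (18), using the independence of $\Gamma$ and $\hat x_t-x_t$. For $s\le1$ we use the subadditivity of the $s$-th power, and for $s>1$ Minkowski's inequality. ■

*Lemma 7:* Let $\hat x$ be any estimator of $x_0$ that uses $(y_k)_{k\le0}$ and knows which inputs have saturated. As $\sigma\to0$, uniformly over such estimators,

$$\mathbb E|\hat x-x_0|^2\ge C^{-1}\sigma^2,\qquad\text{and}\qquad\mathbb E|\hat x-x_0|^2\ge\sigma^{\kappa+o(1)}\ \text{ if }\kappa<\infty.$$

*Proof:* We use Le Cam's two-point method. Consider a deterministic shift of finitely many noise coordinates that leaves $(y_k)_{k\le0}$ unchanged and moves $x_0$ by $\Delta_0$. Let $\Omega_0$ be the event that none of the shifted inputs is saturated. Let $\mu$ be the law of the noises given $\Omega_0$, and let $\mu'$ be its translate.

On $\Omega_0$, the estimator is a function of the outputs and of the saturation indicators of the unshifted inputs. The shift changes neither. Hence

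$$2\,\mathbb E[|\hat x-x_0|^2\mid\Omega_0]=\int|\hat x-x_0|^2d\mu+\int|\hat x-x_0+\Delta_0|^2d\mu'\ge\tfrac12|\Delta_0|^2\int d(\mu\wedge\mu').$$

Let $\mathsf a:=\int\sqrt{d\mu\,d\mu'}$ be the Hellinger affinity. Since $\int d(\mu\wedge\mu')\ge\mathsf a^2/2$, we obtain

$$\mathbb E|\hat x-x_0|^2\ge\tfrac18\,\mathbb P(\Omega_0)\,|\Delta_0|^2\,\mathsf a^2. \tag{20}$$

The affinity is a product over coordinates. An unsaturated input has a density, so its factor tends to one as its shift tends to zero.

For the first bound, shift $u_0^1$ by $\sigma$ and compensate with a shift of $v_0$ of fixed size. Then $|\Delta_0|$ is a positive multiple of $\sigma$, while $\mathbb P(\Omega_0)$ and $\mathsf a$ are bounded below.

For the second bound, let $e$ attain the minimum in (15). Scale it so that $f:=\operatorname{Re}e$ is nonzero and small. Put $N:=m\lceil\log(1/\sigma)/\log|\lambda(e)|\rceil$, so that $|Z^{-N}f|\le C\sigma$. Shift $u_k$ by $GZ^{k-1}f$ for $-N<k\le0$. The state $x_k$ then moves by

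$$\Delta_k=Z^kf-A^{k+N}Z^{-N}f.$$

Since $HZ^kf=0$ and $A$ is stable, $\sum_k|H\Delta_k|^2\le C\sigma^2$. We compensate by shifting $v_k$ by $-H\Delta_k/\sigma$, and the resulting Gaussian factor in $\mathsf a$ is bounded below.

The input factors do not depend on $\sigma$. They are at least $\frac12$ if $f$ is small enough, and they tend to one as $k\to-\infty$. Hence $\mathsf a=\exp(-o(N))=\sigma^{o(1)}$.

The pattern of nonzero entries of $GZ^ke$ has period $m$ in $k$. Therefore

$$\mathbb P(\Omega_0)\ge\exp(-\operatorname{wt}(e)N/m)\ge C^{-1}\sigma^\kappa.$$

Since $\Delta_0\to f$, the claim follows from (20). ■

*Theorem 2 (Error exponent):* Consider the model of Definition 1 under Assumption 1. As $\sigma\to0$,

$$\operatorname{tr}P_\sigma=\sigma^{\min\{2,\kappa\}+o(1)}.$$

If $\kappa>2$, then $\operatorname{tr}P_\sigma$ lies between two positive multiples of $\sigma^2$. Both statements remain true if the filter is told which inputs have saturated.

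*Proof:* The lower bounds are in Lemma 7. By stationarity, $\operatorname{tr}P_\sigma$ is at most the error of any causal estimator at any time. If $\kappa>2$, the upper bound is therefore Lemma 6 with $s=2$.

If $\kappa\le2$, take $0<s<\kappa$ and $\epsilon>0$. Let $\tilde x_t$ be the projection of $\hat x_t$ on the ball of radius $\sigma^{-\epsilon}$. Splitting according to whether $x_t$ lies in this ball, we get

$$\mathbb E|\tilde x_t-x_t|^2\le(2\sigma^{-\epsilon})^{2-s}\,\mathbb E|\hat x_t-x_t|^s+4\,\mathbb E\big[|x_t|^2;\ |x_t|>\sigma^{-\epsilon}\big].$$

By Lemma 6, the upper limit of the first term is at most $C\sigma^{s-2\epsilon}$. The second term is smaller than every power of $\sigma$, because $x_t$ has all moments. Let $s\uparrow\kappa$ and $\epsilon\downarrow0$. ■

### D. Practical considerations

*1) Evaluating the exponent:* Suppose that $r=1$ and that no ratio of distinct nonzero zeros is a root of unity. If the largest modulus $z_{\max}$ of a zero exceeds one, then

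$$\kappa=\frac{-\log(1-q)}{\log z_{\max}}.$$

The error is thus of order $\sigma^2$ when $(1-q)z_{\max}^2<1$, and of larger order when $(1-q)z_{\max}^2>1$. Table I illustrates this for (14) with $q=\frac12$, the saturation probability of the example in [1].

**TABLE I.** Mean square error for (14) as $\sigma\to0$

| Zero | Best linear filter | Optimal filter |
|---|---|---|
| $1<z<\sqrt2$ | positive limit | order $\sigma^2$ |
| $z=2$ | positive limit | $\sigma^{1+o(1)}$ |
| $z=4$ | positive limit | $\sigma^{1/2+o(1)}$ |

The period $m$ cannot be omitted from (15). The output $u_k-z^2u_{k-2}$ has zeros $\pm z$, and its exponent $\kappa$ is half that of (14).

*2) Implementation:* Algorithm 1 stores one state estimate and one window of outputs. It does not use the noise densities, and its number of arithmetic operations does not grow as $\sigma\to0$. Running $J$ staggered copies gives an estimate at every time. The search over sets is exponential in $rJ$, and we have not tried to make it efficient.

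## V. SUMMARY

For stable linear systems with i.i.d. square-integrable noise and $\operatorname{rank}HB=r$, Section III determines the directions of the state that remain uncertain as the sensor noise vanishes. The noise law enters the answer only through its diffuse subspace. Saturation of every channel makes this subspace trivial, and so removes the error floor that unstable zeros impose on linear filters.

Under Assumption 1, Section IV shows that the mean square error decays with exponent $\min\{2,\kappa\}$. Having to detect the saturations costs nothing in this exponent, and a finite-dimensional filter approaches it.

The results do not cover nonlinear dynamics or a general state-dependent bound as in [1]. The number of particles that the Saturated Particle Filter needs to reach these error levels also remains open.
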